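\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CL}{\mathcal{C}_L}
\newcommand{\OL}{\mathcal{O}_L}

\title{Do Bayesian model probabilities become overconfident\\ when many models are compared?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overconfidence of posterior model probabilities has been traced to the sampling variance of the Bayes factor for a pair of models. Applications compare many models, and each one is a further opportunity for a spurious verdict. We ask how much the length of the list can add. For equally weighted models with Gaussian errors of known variance, arbitrary mean functions and arbitrary proper priors, we study the probability that a model other than the best one reaches posterior odds $L$. When the error variance is correct, the worst case over all lists equals the worst case for two models plus $L^{-1/2}$, up to powers of $\log L$. For $g$-prior regressions that contain the true one, the worst-case probability that an overfitted model beats every other model by a factor $L$ is exactly $L^{-\alpha}$, whenever an explicit exponent $\alpha$ is positive. It follows that i) the risk of a conclusive mistake is bounded without reference to the number of models, their dimensions or the sample size, ii) the price of an unlimited list is a square root in the classical $1/L$ bound on misleading evidence, and iii) the general guarantee fails as soon as flexible models understate the error variance.
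\end{abstract}

\noindent\textbf{Significance statement.} A posterior probability close to one is hard to interpret when the winning model was found in a long list. We show that with Gaussian errors a long list can easily produce a wrong winner, but rarely one that is far ahead of the runner-up. We determine how rarely, and exactly which error variances give this protection.

\bigskip

Posterior model probabilities are routinely computed for lists ranging from a handful of economic theories to all subsets of a set of covariates. When one model receives nearly all the probability, the comparison is usually considered settled. Oelrich, Ding, Magnusson, Vehtari and Villani \cite{oelrich} showed that such verdicts can be fragile. In their nine-model macroeconomic example, five different models are conclusive winners in different bootstrap samples. They derive the sampling variance of the log Bayes factor for two Gaussian regressions and find three sources of overconfidence: different approximations of the truth, non-shared degrees of freedom, and an understated error variance.

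Their theory concerns two models, while their examples concern many. This raises the question of whether the number of models is a fourth source. A single false model beats the true distribution by a factor $L$ with probability at most $1/L$ \cite{birnbaum,royall2000}. For $K$ false models a union bound gives $K/L$, which says nothing about a long list.

Earlier work does not close this gap. The limit theorems on overconfidence in \cite{yang,huggins} keep the list fixed as the sample grows. Work on growing lists adjusts the prior model probabilities for multiplicity \cite{scott,chang}, or sums bounds over the individual models \cite{rossell}. The closest results that are free of $K$ concern rank verification \cite{hung,sood}, where a winner is confirmed without a multiplicity correction. They use scores from an exponential family or a joint Gaussian law, and calibrate each margin by its own sampling distribution. A log Bayes factor is an uncalibrated margin, its variance has no upper limit, and it need not be Gaussian.

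We find the worst-case probability of a conclusive mistake over all lists of Gaussian models. Theorem \ref{thm:g} gives it exactly for overfitted $g$-prior regressions. Theorem \ref{thm:general}, the main result, allows arbitrary nonlinear and misspecified models with arbitrary priors, and gives the exact exponent at every level of misspecification. Theorem \ref{thm:multi} treats multivariate responses. The main tool is an inequality for the gap between the two largest of any number of convex functions of a Gaussian vector.

The next section defines the events of interest and gives two small examples. We then state and interpret the results. The proofs are in the Appendix.

\section*{Background and motivation}

\subsection*{Conclusive model probabilities}

Let $M_0,\dots,M_K$ be models with equal prior probabilities, marginal likelihoods $p(y\vert M_k)$ and Bayes factors $\B_{kl}=p(y\vert M_k)/p(y\vert M_l)$. The label $M_0$ is reserved for the model that ought to win, which is unknown to the analyst. For $L>1$ define
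\begin{align*}
\CL&=\{\text{some }k\ge1\text{ has }\B_{kl}\ge L\text{ for every }l\ne k\},\\
\OL&=\{\text{some }k\ge1\text{ has }p(M_k\vert y)\ge L/(1+L)\}.
\end{align*}
In $\CL$ a rival of $M_0$ is conclusively ahead of the runner-up, and in $\OL$ it has posterior odds at least $L$. Since $\OL\subset\CL$, upper bounds for $\CL$ and lower bounds for $\OL$ apply to both events. Throughout, $\Pr$ and $\E$ refer to the data-generating process.

These events control overconfidence in the sense of \cite{oelrich}. If two samples from the same process are conclusive for different models, at least one of those models is not $M_0$. This has probability at most $2\Pr(\CL)$, whatever the dependence between the samples.

\subsection*{A list that always misleads}

No bound free of $K$ holds for general likelihoods, as the familiar trick-deck example shows \cite{royall1997}. Let $y$ be uniform on $\{1,\dots,K\}$, let $M_0$ say so, and let $M_k$ say that $y=k$ with certainty. Whatever is observed, a false model has posterior odds $K$. Any positive result must therefore use the structure of the models.

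\subsection*{A Gaussian rival}

Let $y\sim\N(0,1)$, let $M_0$ be true, and let $M_1$ be $\N(R,1)$ with $R>0$. Then $\log\B_{10}=Ry-R^2/2$. Writing $\Phi$ for the standard normal distribution function,
\[
\Pr(\B_{10}\ge L\mid\B_{10}\ge1)=\frac{\Phi(-R/2-R^{-1}\log L)}{\Phi(-R/2)}\le L^{-1/2},
\]
with equality in the limit $R\to\infty$. A distant rival seldom catches up with the truth, but a long enough list contains one that does. The calculation suggests that it will then lead only narrowly. To prove this for a list, we must replace the true model by the runner-up, which is random and may be strongly dependent on the winner.

\section*{Overconfidence in long lists of Gaussian models}

\subsection*{Univariate response}

The data-generating process and the compared models are
\begin{align}
M_*:&\qquad y\sim\N(\mu_*,\sigma_*^2I_n),\nonumber\\
M_k:&\qquad y\vert\mu\sim\N(\mu,\sigma^2I_n),\quad\mu\sim\pi_k,\label{eq:models}
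\end{align}
where $\sigma^2$ is fixed and $\pi_k$ is any probability distribution on $\R^n$. This includes linear and nonlinear regressions, Gaussian processes, and averages over families of such models. The variance ratio is $\omega=\sigma_*^2/\sigma^2$.

We begin with the models of \cite{oelrich}. Here $\mu=X_k\beta_k$, where $X_k$ has full column rank $p_k$, and $\beta_k\sim\N(0,g\sigma^2(X_k^TX_k)^{-1})$. Let $P_k$ be the projection onto the column space $S_k$ of $X_k$, and let $\kappa=g/(1+g)$. Then
\begin{equation}\label{eq:marg}
p(y\vert M_k)=(2\pi\sigma^2)^{-n/2}(1+g)^{-p_k/2}\exp\Big\{-\frac{y^T(I_n-\kappa P_k)y}{2\sigma^2}\Big\}.
\end{equation}
The empty regression, with $S_k=\{0\}$, is allowed.

\begin{theorem}\label{thm:g}
Fix $g>0$, $\omega>0$ and $L>1$, and put
\[
\alpha=\frac1{\kappa\omega}-\frac1{\log(1+g)}.
\]
Let suprema range over all $n$, all $K$ and all lists of $g$-prior regressions with $\mu_*\in S_0$ and $S_k\supsetneq S_0$ for $k\ge1$.
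\begin{enumerate}
\item[i)] If $\alpha>0$, then $\sup\Pr(\CL)=L^{-\alpha}$.
\item[ii)] If $0<\alpha<1$, then $\sup\Pr(\OL)\ge c_\alpha L^{-\alpha}$, where $c_\alpha=\sin(\pi\alpha)/(\pi\alpha)$. The ratio of the two sides tends to one as $L\to\infty$.
\item[iii)] If $\alpha\le0$, then $\sup\Pr(\OL)=1$.
\end{enumerate}
\end{theorem}

Extra competitors only make it harder for a given model to be conclusive. Hence $L^{-\alpha}$ also bounds the probability that an overfitted model is conclusive in any list that contains $M_0$, as in variable selection.

The sign of $\alpha$ has a simple meaning. The mean log Bayes factor in \cite[Theorem 1]{oelrich} contains the term $\frac12(\log(1-\kappa)+\kappa\omega)$ for each extra regressor, and $\alpha>0$ exactly when this term is a penalty. The non-shared degrees of freedom and the principal angles, which drive the variance in that theorem, are absent from our bound. They do describe the worst case, which is approached by rivals that add large, mutually orthogonal blocks of regressors. The Bayes factors then behave like the weights in the frozen phase of the random energy model \cite{derrida}, and $c_\alpha$ comes from the associated Poisson--Dirichlet law \cite{pitman}.

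When $\omega=1$, the exponent tends to $1/2$ as $g\to0$ and to $1$ as $g\to\infty$. Table \ref{tab} shows how quickly it deteriorates when the error variance is understated.

\begin{table}[ht]
\centering
\caption{The quantities in Theorem \ref{thm:g} for $L=99$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$g$&$\omega$&$\alpha$&$L^{-\alpha}$&$c_\alpha L^{-\alpha}$\\
\midrule
$\to0$&1&0.500&0.101&0.064\\
1&1&0.557&0.077&0.043\\
100&1&0.793&0.026&0.006\\
100&2&0.288&0.266&0.231\\
100&4&0.036&0.848&0.846\\
\bottomrule
\end{tabular}
\end{table}

We now allow arbitrary models of the form \eqref{eq:models}, all of which may be wrong. Measure the misspecification of $M_k$ by
\[
D_k=\E\log\frac{\N(y\vert\mu_*,\sigma^2I_n)}{p(y\vert M_k)},
\]
so that $\E\log\B_{kl}=D_l-D_k$. For $\omega\le1$ we have $D_k\ge0$, and for $\omega=1$ it is the Kullback--Leibler divergence of $p(y\vert M_k)$ from the truth. For the regressions in \eqref{eq:marg},
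\begin{equation}\label{eq:Dk}
D_k=\frac{\mu_*^T(I_n-\kappa P_k)\mu_*}{2\sigma^2}+\frac{p_k}2\big(\log(1+g)-\kappa\omega\big).
\end{equation}
For $u>0$ and $D\ge0$ define
\[
J(u,D)=\begin{cases}
u^2/(16D),&u\le4D,\\
(\sqrt u-\sqrt D)^2,&4D\le u\le(6+4\sqrt2)D,\\
u/2,&u\ge(6+4\sqrt2)D.
\end{cases}
\]

\begin{theorem}\label{thm:general}
Let $L>1$ and $D\ge0$, and write $J=J(\log L,D)/\omega$.
\begin{enumerate}
\item[i)] Let $\omega\le1$. For every $n$, every $K$ and every list \eqref{eq:models} with $D_0=\min_kD_k=D$,
\[
\Pr(\CL)\le105\,(1+J)^2e^{-J}.
\]
\item[ii)] Let $\omega=1$. There is a list with $D_0=\min_kD_k=D$ for which
\[
\Pr(\OL)\ge\Phi(-\sqrt{2J}).
\]
If $\log L\le(6+4\sqrt2)D$, two models suffice.
\end{enumerate}
\end{theorem}

Since $\Phi(-\sqrt{2J})$ is of order $(1+J)^{-1/2}e^{-J}$, the two bounds differ only by a polynomial factor in $J$. We discuss the ranges of $J$ in turn, for $\omega=1$.

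The first two ranges cover badly misspecified lists. There the worst list is essentially no worse than the worst pair. It was observed in \cite[Remark 1]{oelrich} that misspecification limits how differently two models can approximate the truth. Theorem \ref{thm:general} shows that the misspecification of the \emph{best} model limits the whole list. The log Bayes factor of a wrong winner against the runner-up is $O_p(1+\sqrt D)$, uniformly over all lists, however numerous, flexible or distant the other models are.

The number of models affects the exponent only in the third range. If the true distribution is on the list, then $D=0$, and the bound $1/L$ for one rival becomes $L^{-1/2}$, up to logarithms, for any number of rivals. The theorem does not say that $M_0$ is likely to win. It says that when $M_0$ loses, the winner is likely to have a close competitor.

The following inequality is the reason why $K$ disappears. For one function it follows from Markov's inequality. For many functions, the requirement of a lead takes the place of a union bound.

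\begin{lemma}\label{lem:gap}
Let $z\sim\N(0,I_n)$, and let $f_1,\dots,f_K:\R^n\to\R$ be convex with $\E e^{f_k(z)}\le1$, where $K\ge2$. Let $G_1\ge G_2$ be the two largest of the values $f_k(z)$. Then for every $b>0$,
\[
\Pr(G_1\ge b,\ G_1-G_2\ge2b)\le104\,(1+b)^2e^{-b}.
\]
\end{lemma}

Three remarks describe the scope of Theorem \ref{thm:general}.

\begin{remark}\label{rem:fail}
The condition $\omega\le1$ cannot be relaxed. Given $\omega>1$, choose $g$ with $\log(1+g)=\kappa\omega$, which is possible because $\log(1+g)/\kappa$ takes every value in $(1,\infty)$. Let $\mu_*=0$ and $S_0=\{0\}$. By \eqref{eq:Dk} every regression has $D_k=0$. But $\alpha=0$, so Theorem \ref{thm:g} gives lists with $\Pr(\OL)$ arbitrarily close to one, for every $L$.
\end{remark}

\begin{remark}\label{rem:rigid}
This failure needs flexible models. If every $\pi_k$ is a point mass, part i) holds for all $\omega>0$, with the same proof. Of the sources of overconfidence in \cite{oelrich}, neither flexibility nor an understated variance destroys the guarantee alone, but together they do.
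\end{remark}

\begin{remark}\label{rem:prior}
With unequal prior model probabilities, part i) holds for $\Pr(\OL)$ after $D_k$ is replaced by $D_k+\log(\max_lp(M_l)/p(M_k))$.
\end{remark}

\subsection*{Multivariate response}

Let $Y$ be an $n\times q$ Gaussian matrix with mean $\mu_*$ and independent rows of covariance $\Sigma_*$. Each model uses the same fixed, positive definite row covariance $\Sigma$, and an arbitrary proper prior for the mean matrix. Define $D_k$ as before, with the density of mean $\mu_*$ and row covariance $\Sigma$ in the numerator. The variance ratio of \cite{oelrich} is now the matrix $\Omega=\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}$.

\begin{theorem}\label{thm:multi}
Let $\omega>0$ be the largest eigenvalue of $\Omega$. If $\omega\le1$, part i) of Theorem \ref{thm:general} holds for multivariate responses. If $\omega>1$, then for every $L>1$ there are lists with all $D_k=0$ and $\Pr(\OL)$ arbitrarily close to one.
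\end{theorem}

Thus a single linear combination of the responses with understated variance removes the guarantee. Overstating the variance of the other combinations does not restore it.

\section*{Discussion and Conclusion}

For Gaussian models that do not understate the noise, the number of models is only a limited source of overconfidence. Overwhelming support that keeps moving from one model to another between samples cannot be blamed on the length of the list alone. Within the setting studied here, it requires either that even the best marginal likelihood is far from the truth, or that the error variance is understated.

Three questions remain. First, Theorem \ref{thm:general} identifies the exponent, but its upper bound is numerically useful only when $J$ exceeds about ten. The numbers for conventional thresholds come from Theorem \ref{thm:g}. We do not know whether $\Pr(\CL)\le L^{-1/2}$ holds without any further factor for all lists with $D=0$ and $\omega=1$. Second, the error variance is fixed throughout. A prior on it removes the convexity that our proofs use. Third, the trick deck shows that some assumption on the likelihood is needed, and it would be useful to know which exponential families obey a similar law.

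\section*{Appendix A: Proofs}

\subsection*{Preliminaries}

Let $\gamma$ be the law of $z\sim\N(0,I_n)$. Let $\mathcal F$ be the class of convex $f:\R^n\to\R$ with $\int e^f\,d\gamma\le1$. Such a function is integrable, since it lies between an affine function and $e^f$.

\begin{lemma}\label{lem:chen}
Let $f\in\mathcal F$ and $\E f(z)=-D$. Then
\begin{enumerate}
\item[i)] $\log\E e^{\lambda f(z)}\le-\lambda(1-\lambda)D$ for every $\lambda\le1$;
\item[ii)] $\Pr(f(z)\le-D-x)\le e^{-x^2/(4D)}$ for $x>0$, where the bound is zero if $D=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Chen \cite[Theorem 1]{chen} proves the following. If $f$ is convex and $\E e^{\lambda f(z)}<\infty$ for all $\lambda>0$, then $\chi(\lambda)=\lambda^{-1}\log\E e^{\lambda f(z)}$, with $\chi(0)=\E f(z)$, is convex on $\R$.

For Lipschitz $f\in\mathcal F$ we have $\chi(0)=-D$ and $\chi(1)\le0$. Hence $\chi(\lambda)\le-(1-\lambda)D$ on $[0,1]$, and the reverse inequality holds for $\lambda<0$. Multiplying by $\lambda$ gives i). A general $f\in\mathcal F$ is an increasing limit of maxima of finitely many affine functions, and i) passes to the limit by monotone convergence and Fatou's lemma. Taking $\lambda=-a$ bounds the probability in ii) by $e^{-ax+a^2D}$ for every $a>0$. Now minimize over $a$.
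\end{proof}

The next lemma uses F\"ollmer's drift \cite{follmer}. Combining drifts driven by one Brownian motion is the method of Borell \cite{borell} and Lehec \cite{lehec}, and perturbed F\"ollmer drifts were used by Eldan and Lee \cite{eldan} to bound tails of log-convex functions. We need a pathwise version that allows extrapolation as well as interpolation.

\begin{lemma}\label{lem:coupling}
Let $A\subset Q$ be Borel sets with $\gamma(A)>0$, and let $r=\log(\gamma(Q)/\gamma(A))$. There are random points $U\in A$ and $U'\in Q$ and an integrable random variable $\delta\ge0$ with the following property. With $U_s=(1-s)U+sU'$ and $V=r+\delta$,
\begin{equation}\label{eq:coupling}
\E\big[F(U_s)\,e^{sV-s^2\delta}\big]\le\frac1{\gamma(A)}\int F\,d\gamma
\end{equation}
for every $s\in\R$ and every Borel function $F\ge0$.
\end{lemma}

\begin{proof}
Let $W$ be a standard Brownian motion in $\R^n$ and let $h=-\log\gamma(A)$. The function $m(t,x)=\Pr(x+\sqrt{1-t}\,z\in A)$ is smooth and positive for $t<1$. Consider
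\[
d\xi_t=dW_t+a_t\,dt,\qquad a_t=\nabla\log m(t,\xi_t),\qquad\xi_0=0.
\]
Brownian motion conditioned to lie in $A$ at time one is a weak solution, by Doob's transform. The drift is locally Lipschitz on $[0,1)\times\R^n$, so the solution is strong and unique. It extends continuously to $t=1$, and $U=\xi_1\in A$ almost surely.

Since $\partial_tm+\frac12\Delta m=0$, It\^o's formula gives
\[
\log m(t,\xi_t)=-h+\int_0^ta^T\,dW+\frac12\int_0^t\|a\|^2.
\]
As $m\le1$, localization gives $\E\int_0^1\|a\|^2\le2h$. By martingale convergence $m(t,W_t)\to1_A(W_1)$ almost surely, so $m(t,\xi_t)\to1$. Therefore
\[
\int_0^1a^T\,dW+\frac12\int_0^1\|a\|^2=h\quad\text{almost surely}.
\]

Repeat the construction for $Q$ with the same $W$. This gives a drift $a'$, an endpoint $U'\in Q$, and the same identity with $h-r$ in place of $h$. Let $\delta=\frac12\int_0^1\|a-a'\|^2$ and $c=(1-s)a+sa'$. Then $U_s=W_1+\int_0^1c$ and
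\[
\int_0^1c^T\,dW+\frac12\int_0^1\|c\|^2=(1-s)h+s(h-r)-s(1-s)\delta=h-sV+s^2\delta.
\]
Apply Girsanov's theorem to $c$ stopped when $\int\|c\|^2$ reaches $N$, and let $N\to\infty$. Fatou's lemma gives
\[
\E\Big[F(U_s)\exp\Big\{-\int_0^1c^T\,dW-\frac12\int_0^1\|c\|^2\Big\}\Big]\le\int F\,d\gamma,
\]
which is \eqref{eq:coupling}.
\end{proof}

We can now extend the calculation for a single Gaussian rival to any $f\in\mathcal F$, conditionally on a convex event. In the application, that event says that the competitors stay below a given level.

\begin{lemma}\label{lem:overshoot}
Let $f\in\mathcal F$, $t>0$ and $v\in\R$. If $Q$ is a closed convex set with $\gamma(Q)\ge e^{1+t-v}$, then
\[
\gamma(Q\cap\{f>v\})\le6(1+t)e^{-t}\,\gamma(Q\cap\{f>v-2t\}).
\]
\end{lemma}

\begin{proof}
Let $A=Q\cap\{f>v\}$ and $A'=Q\cap\{f>v-2t\}$. We may assume that $\gamma(A)=e^{-h}>0$, and we use the notation of Lemma \ref{lem:coupling}. Markov's inequality gives $h\ge v$. Together with the assumption on $Q$, this yields
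\[
1\le h+1-v\le r-t.
\]
Thus $\tau=\sqrt{1-t/r}$ lies in $(0,1)$, and $h+1-v\le\tau^2r$. We apply \eqref{eq:coupling} three times.

\emph{Step 1: the mean of $V$.} For $0<s<1$ we have $U_s\in Q$. Taking $F=1_Q$ and using Jensen's inequality gives $sr+s(1-s)\E\delta\le r$, that is, $\E\delta\le r/s$. Letting $s\to1$, we obtain $\E V\le2r$.

\emph{Step 2: the slope of $f$.} Take $F=e^f$ and $s=-\tau$. By Markov's inequality, the event
\[
\mathcal G=\{f(U_{-\tau})\le h+1+\tau V+\tau^2\delta\}
\]
has probability at least $1-e^{-1}$. On $\mathcal G$,
\[
f(U_{-\tau})-v\le\tau^2r+\tau V+\tau^2\delta=\tau(1+\tau)V.
\]
The function $s\mapsto f(U_s)$ is convex and $f(U_0)>v$. Hence, on $\mathcal G$ and for $s\ge0$,
\[
f(U_s)\ge f(U_0)+\frac s\tau\big(f(U_0)-f(U_{-\tau})\big)>v-s(1+\tau)V.
\]
Put $w=2t/(1+\tau)=2r(1-\tau)$ and $s_*=\min(1,w/V)$. On $\mathcal G$ we then have $U_s\in A'$ for all $s\in[0,s_*]$.

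\emph{Step 3: the gain in measure.} Let $\zeta(s)=sV-s^2\delta$. If $s_*=1$, then $\zeta(s_*)=r\ge t$. Otherwise, since $V^2\ge4r\delta$,
\[
\zeta(s_*)=w-\frac{w^2\delta}{V^2}\ge w-\frac{w^2}{4r}=r(1-\tau^2)=t.
\]
As $\zeta$ is concave and $\zeta(0)=0$, it follows that $\zeta(s)\ge ts/s_*$ on $[0,s_*]$.

The constant $\bar s=\min(1,w/r)$ satisfies $\bar s\ge s_*\ge\bar s\,r/V$. Take $F=1_{A'}$ in \eqref{eq:coupling} and average over $s\in[0,\bar s]$:
\[
\frac{\gamma(A')}{\gamma(A)}\ge\frac1{\bar s}\,\E\Big[1_{\mathcal G}\int_0^{s_*}e^{ts/s_*}\,ds\Big]\ge\frac{e^t-1}t\,\E\Big[1_{\mathcal G}\frac rV\Big].
\]
By the Cauchy--Schwarz inequality and Step 1,
\[
\E[1_{\mathcal G}\,r/V]\ge\frac{\Pr(\mathcal G)^2}{\E(V/r)}\ge\frac{(1-e^{-1})^2}2>\frac16.
\]
Finally, $(e^t-1)/t\ge e^t/(1+t)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:g}}

Put $z=(y-\mu_*)/\sigma_*$, $\eta=\log(1+g)$ and $d_k=p_k-p_0$. The matrix $P_k-P_0$ is a projection of rank $d_k$ that annihilates $\mu_*$. By \eqref{eq:marg},
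\[
\Lambda_k:=\log\B_{k0}=\frac{\kappa\omega}2\|(P_k-P_0)z\|^2-\frac{d_k\eta}2.
\]
For $k\ge1$ and $d=d_k$, the chi-squared density shows that $\Lambda_k$ has density $C_de^{-\alpha a}\psi_d(a)$ on $a>-d\eta/2$. Here $C_d$ is a normalizing constant and
\begin{equation}\label{eq:psi}
\psi_d(a)=\Big(1+\frac{2a}{d\eta}\Big)^{d/2-1}e^{-a/\eta},\qquad
\frac{\psi_d'(a)}{\psi_d(a)}=-\frac{2(a+\eta)}{\eta(d\eta+2a)}.
\end{equation}
Thus $\psi_d$ decreases on $[0,\infty)$, and $\psi_d\le\psi_d(-\eta)\le e$ for $d\ge3$. Also $\psi_d\to1$ locally uniformly as $d\to\infty$.

When treating $\CL$, let $R_k=\max_{l\ne k}\Lambda_l$. When treating $\OL$, let $R_k=\log\sum_{l\ne k}e^{\Lambda_l}$. In both cases, for $k\ge1$, $R_k$ is an even convex function of $z$, and $R_k\ge\Lambda_0=0$. Let $T_k(u)=\Pr(\Lambda_k-R_k\ge u)$. For $u>0$ these events are disjoint, so $\sum_{k\ge1}T_k(u)\le1$. The probability of interest is $\sum_{k\ge1}T_k(\log L)$.

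\emph{Upper bound in i).} Fix $k\ge1$ and write $z=x+z'$, where $x=(P_k-P_0)z$. The set $\{R_k\le c\}$ is convex and symmetric. Marginals of log-concave functions are log-concave \cite{prekopa}, so $x\mapsto\Pr(R_k\le c\mid x)$ is even and log-concave. It is therefore nonincreasing along rays from the origin. The direction of $x$ is independent of its length, so
\[
\Psi(a,c)=\Pr(R_k\le c\mid\Lambda_k=a)
\]
is nonincreasing in $a$. It vanishes for $c<0$. For $u>-d\eta/2$, conditioning on $\Lambda_k$ gives
\begin{equation}\label{eq:T}
e^{\alpha u}T_k(u)=C_d\int_0^\infty e^{-\alpha c}\,\psi_d(c+u)\,\Psi(c+u,c)\,dc.
\end{equation}
This is nonincreasing on $u\ge0$. Hence $\sum_kT_k(u)\le e^{-\alpha(u-u')}$ for $0<u'<u$. Letting $u'\to0$ gives the bound $L^{-\alpha}$.

\emph{Asymptotic upper bound in ii).} With the second choice of $R_k$, the posterior probability $p(M_k\vert y)$ is the logistic function of $\Lambda_k-R_k$. Therefore
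\[
\E\,p(M_k\vert y)=\int_{\R}\frac{e^t}{(1+e^t)^2}\,T_k(t)\,dt.
\]
Fix $t_0\ge1$ and $\varepsilon\in(0,1)$. Choose $d_0>2t_0/\eta$ so that $\psi_d(a)\ge(1-\varepsilon)\psi_d(a')$ whenever $d\ge d_0$ and $-t_0\le a\le a'$. If $d_k\ge d_0$ and $u\ge t_0$, then \eqref{eq:T} gives
\[
\E\,p(M_k\vert y)\ge(1-\varepsilon)\,e^{\alpha u}T_k(u)\int_{-t_0}^{t_0}\frac{e^{(1-\alpha)t}}{(1+e^t)^2}\,dt.
\]
The left sides sum to at most one. As $t_0\to\infty$, the integral tends to $\Gamma(1+\alpha)\Gamma(1-\alpha)=1/c_\alpha$.

For each of the finitely many $d<d_0$, \eqref{eq:psi} shows that $\sup_{c\ge0}\psi_d(c+u)/\psi_d(c+1)\to0$ as $u\to\infty$. By \eqref{eq:T}, the models with $d_k<d_0$ contribute at most $o(1)\sum_kT_k(1)=o(1)$ to $e^{\alpha u}\sum_kT_k(u)$, uniformly over lists. Let $u\to\infty$, and then $t_0\to\infty$ and $\varepsilon\to0$. This proves $\limsup_{L\to\infty}L^\alpha\sup\Pr(\OL)\le c_\alpha$.

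\emph{Lower bounds in i) and ii).} Let the projections $P_k-P_0$ have mutually orthogonal ranges of dimension $d$. Then $\Lambda_1,\dots,\Lambda_K$ are independent and identically distributed. Since $\psi_d\to1$ and $\int_\R e^{-\alpha a}\,da=\infty$, Fatou's lemma gives $C_d\to0$. Fix $N>0$, take $K=\lceil\alpha N/C_d\rceil$, and let $d\to\infty$. By dominated convergence, $K\Pr(\Lambda_1\ge a)\to Ne^{-\alpha a}$ uniformly in $a\ge0$. As $R_1\ge0$ is independent of $\Lambda_1$,
\begin{equation}\label{eq:lower}
\sum_{k\ge1}T_k(\log L)=L^{-\alpha}\,\E\big(Ne^{-\alpha R_1}\big)+o(1).
\end{equation}

For the first choice of $R_1$, we have $\Pr(R_1\le c)\to\exp(-Ne^{-\alpha c})$ for $c\ge0$. So $Ne^{-\alpha R_1}$ converges in law to the minimum of $N$ and a standard exponential variable. Then \eqref{eq:lower} tends to $(1-e^{-N})L^{-\alpha}$, and letting $N\to\infty$ completes i).

For the second choice and $\alpha<1$, dominated convergence gives, for $s>0$,
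\[
K\,\E(1-e^{-s\B_{10}})\to N\int_0^\infty(1-e^{-sx})\,\alpha x^{-1-\alpha}\,dx=N\Gamma(1-\alpha)s^\alpha.
\]
So $e^{R_1}$ converges in law to $1+N^{1/\alpha}Z_\alpha$, where $Z_\alpha>0$ has Laplace transform $\exp(-\Gamma(1-\alpha)s^\alpha)$. Then \eqref{eq:lower} tends to $L^{-\alpha}\E(N^{-1/\alpha}+Z_\alpha)^{-\alpha}$. As $N\to\infty$, the expectation increases to
\[
\E Z_\alpha^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-\Gamma(1-\alpha)s^\alpha}\,ds=c_\alpha.
\]

\emph{Part iii).} Use the same orthogonal design with $K$ fixed and $d\to\infty$. Each $\Lambda_k$ with $k\ge1$ has mean $d(\kappa\omega-\eta)/2\ge0$ and standard deviation $\kappa\omega\sqrt{d/2}$. By the central limit theorem, the largest of them exceeds zero and all the others by $\log(KL)$ with limiting probability at least $1-2^{-K}$. This event implies $\OL$. Let $K\to\infty$.\qed

\subsection*{Proof of Theorem \ref{thm:general}}

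\emph{Part i).} With $z=(y-\mu_*)/\sigma_*$ and $\theta=(\mu-\mu_*)/\sigma$, define
\[
\ell_k(z)=\log\frac{p(y\vert M_k)}{\N(y\vert\mu_*,\sigma^2I_n)}=\log\int\exp\Big\{\sqrt\omega\,\theta^Tz-\frac{\|\theta\|^2}2\Big\}\,\pi_k(d\mu).
\]
This function is finite, it is convex by H\"older's inequality, and $\E\ell_k=-D_k$. Since $1/\omega\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E e^{\ell_k/\omega}\le\int\E\exp\Big\{\frac{\theta^Tz}{\sqrt\omega}-\frac{\|\theta\|^2}{2\omega}\Big\}\,\pi_k(d\mu)=1.
\end{equation}
Hence $f_k=\ell_k/\omega\in\mathcal F$. This is the only property of the models that we use. For point masses \eqref{eq:jensen} is an equality for every $\omega$, which gives Remark \ref{rem:rigid}. Adding the nonpositive constant $\log(p(M_k)/\max_lp(M_l))$ to $\ell_k$ keeps $f_k$ in $\mathcal F$, which gives Remark \ref{rem:prior}.

Let $u=\omega^{-1}\log L$ and $\bar D=D/\omega$. Then $\E f_k\le\E f_0=-\bar D$, and $J=J(u,\bar D)$ by homogeneity. The event $\CL$ says that some $f_k$ with $k\ge1$ exceeds all the others by at least $u$.

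Suppose first that $u\ge4\bar D$, so that $J=\min\{u/2,(\sqrt u-\sqrt{\bar D})^2\}$. On $\CL\cap\{f_0\ge J-u\}$, the winner has value at least $J$ and leads by at least $2J$. Lemma \ref{lem:gap} gives
\[
\Pr(\CL)\le104(1+J)^2e^{-J}+\Pr(f_0<J-u).
\]
The number $x=u-J-\bar D$ is positive and at least $2\sqrt{\bar D}(\sqrt u-\sqrt{\bar D})$. By Lemma \ref{lem:chen} ii), the last probability is at most $e^{-(\sqrt u-\sqrt{\bar D})^2}\le e^{-J}$. This proves the bound in this case.

Suppose next that $u<4\bar D$, and put $\lambda=u/(4\bar D)\in(0,1)$. Since $\E f_k\le-\bar D$, Lemma \ref{lem:chen} i) shows that all the functions
\[
\tilde f_k=\lambda f_k+\lambda(1-\lambda)\bar D
\]
belong to $\mathcal F$. We have $\E\tilde f_0=-\lambda^2\bar D$, and on $\CL$ some $\tilde f_k$ with $k\ge1$ leads by at least $\lambda u=4\lambda^2\bar D$. The first case therefore applies to these functions. Its exponent is $J(4\lambda^2\bar D,\lambda^2\bar D)=\lambda^2\bar D=u^2/(16\bar D)=J$.

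\emph{Part ii).} Take $\sigma=\sigma_*=1$ and $u=\log L$. In the first two ranges, let $y\sim\N(0,1)$ and let $M_0$ be $\N(-\sqrt{2D},1)$, so that $D_0=D$.

If $u\le4D$, let $M_1$ be $\N(\sqrt{2D},1)$. Then $D_1=D$ and $\log\B_{10}=2\sqrt{2D}\,y$. If $4D\le u\le(6+4\sqrt2)D$, let $M_1$ be $\N(\sqrt{2u}-\sqrt{2D},1)$. Then $D_1\ge D$ and $\log\B_{10}=\sqrt{2u}\,(y+\sqrt{2D})-u$. In both cases $\OL=\{y\ge\sqrt{2J}\}$.

In the third range, apply Theorem \ref{thm:g} ii) with $\mu_*=0$ and $S_0=\{0\}$, so that $D_0=0\le D_k$. As $g\to0$ we have $\alpha\to1/2$ and $c_\alpha\to2/\pi>1/2$. Some list therefore has
\[
\Pr(\OL)\ge\tfrac12L^{-1/2}=\tfrac12e^{-J}\ge\Phi(-\sqrt{2J}).
\]
Append one observation with true mean $\sqrt{2D}$, to which every model assigns mean zero. This adds $D$ to every $D_k$ and changes no Bayes factor.\qed

\subsection*{Proof of Theorem \ref{thm:multi}}

Write $\mathrm{vec}((Y-\mu_*)\Sigma^{-1/2})=Az$, where $A=(\Omega\otimes I_n)^{1/2}$ and $z\sim\N(0,I_{nq})$. Let $\theta=\mathrm{vec}((\mu-\mu_*)\Sigma^{-1/2})$. Then
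\[
\ell_k(z)=\log\int\exp\{\theta^TAz-\|\theta\|^2/2\}\,\pi_k(d\mu)
\]
is convex. If $\omega\le1$, Jensen's inequality and $\|A\theta\|^2\le\omega\|\theta\|^2$ give
\[
\E e^{\ell_k/\omega}\le\int\exp\Big\{\frac{\|A\theta\|^2}{2\omega^2}-\frac{\|\theta\|^2}{2\omega}\Big\}\,\pi_k(d\mu)\le1.
\]
The proof of Theorem \ref{thm:general} i) now applies unchanged.

If $\omega>1$, transform the responses so that $\Sigma=I_q$ and $\Sigma_*$ is diagonal with first entry $\omega$. Let the models use the regressions of Remark \ref{rem:fail} for the first response and the true mean for the others. The Bayes factors and the $D_k$ are then those of that remark.\qed

\subsection*{Proof of Lemma \ref{lem:gap}}

We may assume that the claimed bound is less than one, which implies $b>1$. Put $t=b-\frac12$ and $\rho=6(1+t)e^{-t}$. The same assumption gives $\rho<\frac12$. Define
\[
a(v)=\Pr(G_1>v,\ G_2\le v-2t)=\sum_k\Pr\big(f_k>v,\ f_l\le v-2t\text{ for all }l\ne k\big).
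\]
Let $m=\inf\{x\ge b:\Pr(G_1\le x)\ge e^{-t}\}$. Then $\Pr(G_1\le m)\ge e^{-t}$ and $\Pr(b\le G_1<m)\le e^{-t}$.

If $G_1\ge m$ and $G_1-G_2\ge2b=2t+1$, then every $v\in[G_1-1,G_1)$ satisfies $v\ge m-1$, $G_1>v$ and $G_2\le v-2t$. By Fubini's theorem,
\begin{equation}\label{eq:split}
\Pr(G_1\ge b,\ G_1-G_2\ge2b)\le e^{-t}+\int_{m-1}^\infty a(v)\,dv.
\end{equation}
We split the integral at $m+2t$.

\emph{High levels.} Let $v\ge m+2t$. The closed convex set $Q_k=\{f_l\le v-2t\text{ for all }l\ne k\}$ contains $\{G_1\le m\}$. Since $m>1$, we have $\gamma(Q_k)\ge e^{-t}\ge e^{1+t-v}$. Apply Lemma \ref{lem:overshoot} to $f_k$ and $Q_k$. The sets $Q_k\cap\{f_k>v-2t\}$ are disjoint, so summing over $k$ gives
\[
a(v)\le\rho\Pr(G_2\le v-2t<G_1).
\]
Let $\Delta=(G_1-\max(G_2,m))_+$, which is integrable because $\Delta\le\sum_ke^{f_k}$. Integrating the last inequality over $v\ge m+2t$ gives
\[
\int_{m+2t}^\infty a(v)\,dv=\E(\Delta-2t)_+\le\rho\,\E\Delta\le\rho\big(2t+\E(\Delta-2t)_+\big).
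\]
Since $\rho<\frac12$,
\begin{equation}\label{eq:high}
\int_{m+2t}^\infty a(v)\,dv\le4t\rho=24\,t(1+t)e^{-t}.
\end{equation}

\emph{Low levels.} Now the event that all competitors stay low may be too rare for Lemma \ref{lem:overshoot}. We therefore constrain only the competitors that come earlier in the list. Fix $v$, and for $1\le k\le K+1$ redefine
\[
Q_k=\{f_l\le v-2t\text{ for all }l<k\},\qquad q_k=\gamma(Q_k).
\]
Then $1=q_1\ge\dots\ge q_{K+1}\ge0$, and
\[
\gamma(Q_k\cap\{f_k>v-2t\})=q_k-q_{k+1},\qquad a(v)\le\sum_k\gamma(Q_k\cap\{f_k>v\}).
\]
Let $\varphi(q)=\min\{1,\max(e^{-t},e^{1-v}/q)\}$, with $\varphi(0)=1$. We claim that
\[
\gamma(Q_k\cap\{f_k>v\})\le6(1+t)\,\varphi(q_k)\,(q_k-q_{k+1}).
\]
This is trivial if $\varphi(q_k)=1$. Otherwise $t_k=-\log\varphi(q_k)$ lies in $(0,t]$ and satisfies $q_k\ge e^{1+t_k-v}$. The claim then follows from Lemma \ref{lem:overshoot} with $t_k$ in place of $t$, because $\{f_k>v-2t_k\}\subset\{f_k>v-2t\}$.

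Since $\varphi$ is nonincreasing, the sum over $k$ is bounded by an integral:
\[
a(v)\le6(1+t)\int_0^1\varphi(q)\,dq\le6(1+t)\big\{(1+t)e^{1-v}+e^{-t}\big\}.
\]
Using $m\ge t+\frac12$,
\begin{equation}\label{eq:low}
\int_{m-1}^{m+2t}a(v)\,dv\le6(1+t)\big\{(1+t)e^{3/2}+2t+1\big\}e^{-t}\le39(1+t)^2e^{-t}.
\end{equation}

By \eqref{eq:split}, \eqref{eq:high} and \eqref{eq:low}, the probability in the lemma is at most
\[
63(1+t)^2e^{-t}\le63e^{1/2}(1+b)^2e^{-b}\le104(1+b)^2e^{-b}.
\]
This completes the proof.\qed

\end{document}
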